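# The Round Complexity of Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Interaction can greatly reduce the number of users that a locally private learner needs, but every round of it is costly. Known lower bounds on rounds mostly concern protocols in which each user speaks once. When users may be questioned repeatedly, it has not been known at what point further rounds stop helping. In this paper, we show that the answer for $d$-bit records is $2^{\Theta(d)}$. We exhibit a task whose sample complexity with $r$ rounds is $\Theta((\log d+\log_+(R/r))/\varepsilon^2)$ for every $r$, where $R=2^{\Theta(d)}$. Exponentially many rounds therefore reduce the number of users from $\Theta(d/\varepsilon^2)$ to $\Theta(\log d/\varepsilon^2)$, while $\sqrt R$ rounds save only a constant factor over one round. We obtain the same trade-off in $R$ for a binary testing problem. Finally, we prove that every $n$-user protocol can be simulated in $\mathrm{poly}(n,2^d)$ rounds, with the same users and the same privacy parameter.

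## 1. Introduction

Local differential privacy concerns an analyst who learns about a population from users who randomize their own messages (Kasiviswanathan et al., 2011). Two resources govern the cost of learning in this model: the number of users, and the number of rounds in which they are contacted. A basic question is how many rounds are needed to make the best use of the available users (e.g., Smith et al., 2017).

One round is often not enough. Non-interactive protocols can require exponentially more users than interactive ones (Kasiviswanathan et al., 2011; Dagan & Feldman, 2020). Joseph et al. (2020) extended this to a hierarchy of rounds for *sequentially interactive* protocols, in which each user speaks once. Such protocols never have more rounds than users.

*Fully interactive* protocols may return to a user any number of times. Joseph et al. (2019) showed that this can save a polynomial factor in users, and Joseph et al. (2020) obtained an exponential saving from a communication lower bound of Ganor et al. (2016). The records in that construction are so long, however, that the lower bound is less than logarithmic in their length. These results leave open whether $\mathrm{poly}(n,d)$ rounds always suffice for $n$ users with $d$-bit records. To our knowledge, no bound of any size has been shown to suffice.

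We resolve both questions. We prove that $2^{\Omega(d)}$ rounds can be necessary, even with only $O(\log d/\varepsilon^2)$ users, by determining the sample complexity of one task at every number of rounds. We then extend the trade-off to hypothesis testing. Finally, we prove that $\mathrm{poly}(n,2^d)$ rounds suffice for every task.

## 2. Preliminaries

There are $n$ users with records $x_1,\dots,x_n$ in a finite set $\mathcal X$. In each *round*, the analyst publishes random coins and then every user publishes a possibly empty message. The law of a message depends on the user's record and on everything published earlier. (Users with private memory can be put in this form by conditioning on their past messages.) Coins and messages range over finite sets, the number of rounds is finite, and the output is a function of the transcript.

A protocol is *$\varepsilon$-private* if changing one record changes the probability of every transcript by a factor of at most $e^\varepsilon$. We assume $0<\varepsilon\le1$ throughout. For a statistical task, the records are i.i.d. from an unknown distribution in a given family. The *$r$-round sample complexity* is the least $n$ for which an $\varepsilon$-private $r$-round protocol succeeds with probability at least $2/3$ on every distribution in the family. We write $\log_+=\max(0,\log)$. All implicit constants are absolute.

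Fix a record $x_\circ$, and let $P_\circ$ be the law of the transcript when every user holds $x_\circ$. Grouping message probabilities by user, the probability of a partial or complete transcript $h$ on the dataset $\mathbf x$ is
$$P_{\mathbf x}(h)=P_\circ(h)\prod_{i=1}^n\rho_i(h,x_i).\tag{1}$$
Here $\rho_i(h,x_\circ)=1$, and privacy gives $\rho_i(h,x)\le e^\varepsilon\rho_i(h,x')$ for all $x,x'$.

Since $\rho_i\in[e^{-\varepsilon},e^\varepsilon]$, we have $\rho_i^2\le2\rho_i\cosh\varepsilon-1$. For every set $S$ of users, applying (1) with the other users holding $x_\circ$ gives $\mathbb E_\circ\prod_{i\in S}\rho_i=1$. Expanding the product therefore yields
$$\mathbb E_\circ\prod_i\rho_i^2\le(2\cosh\varepsilon-1)^n\le\Gamma^2,\qquad\Gamma:=e^{n\varepsilon^2/2}.\tag{2}$$
This is a second-moment form of the strong group privacy of the local model (cf. Bun et al., 2018).

Suppose the dataset is generated from hidden random variables. We extend $P_\circ$ by giving these variables their usual law, *independently* of the transcript. By (2) and the Cauchy–Schwarz inequality, every event $E$ satisfies
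$$P(E)\le\Gamma\sqrt{P_\circ(E)}.\tag{3}$$

## 3. The Hidden-Step Problem

A user who answers almost every question with pure noise can be questioned indefinitely at a fixed privacy cost. We illustrate the value of this with a task that we call the Hidden-Step Problem. It is a variant of the hidden layers problem (Braverman, 2013; Ganor et al., 2016) in which the two hidden layers are adjacent, uniformly located, and labeled by functions with short descriptions.

Let $K$ be a sufficiently large integer, and define
$$R=2^K,\quad k=12\lceil\log_2K\rceil,\quad\Sigma=\{0,1\}^k,\quad p=2^{-k},\quad t=\lceil4K/k\rceil.$$
A *path* is a sequence $\pi\in\Sigma^{R+1}$, and its coordinates are called *layers*.

Naor & Naor (1993) showed that $O(q+\log\log M+\log(1/\delta))$ uniform bits suffice to generate $M$ bits of which any $q$ are within total variation $\delta$ of uniform. Taking $q=kt$ and $\delta=p^t$ gives a family $\mathcal F$ of functions $\Sigma^{\le R}\to\Sigma$, indexed by $O(K)$-bit seeds, such that
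$$\Pr_{f\in\mathcal F}\big[f(u_1)=a_1,\dots,f(u_s)=a_s\big]\le2p^s\tag{4}$$
for any $s\le t$ distinct pairs $(u_i,a_i)$.

A record is a pair $(j,f)\in[R+1]\times\mathcal F$, which takes $d=\Theta(K)$ bits. A path *satisfies* this record if $\pi_j=f(\pi_{<j})$. The data distribution is uniform on two unknown records
$$(\ell,f)\quad\text{and}\quad(\ell+1,g),\qquad\ell\in[R].$$
The analyst must output a path in the set $G$ of paths satisfying both. Equivalently, it must find a hypothesis with zero population loss.

The following protocol uses its first round to locate $\ell$ coarsely. It then scans the remaining layers one at a time, as in Joseph et al. (2020).

**Proposition 3.1.** *For every $r\ge1$, an $\varepsilon$-private $r$-round protocol solves the Hidden-Step Problem with probability at least $0.9$ using $O((\log K+\log_+(R/r))/\varepsilon^2)$ users.*

*Proof.* We use a standard one-round *poll* (cf. Bassily & Smith, 2015). Each of $n'$ users either votes for an item of a set $S$ or abstains. The analyst publishes fresh uniform signs $\xi_i(s)$. A user voting for $s$ sends a sign $y_i$ with mean $\gamma\xi_i(s)$, where $\gamma=\tanh(\varepsilon/2)$. An abstaining user sends a uniform sign. The winner is the item with the highest score $\sum_iy_i\xi_i(s)$, with ties broken uniformly.

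The mean score of an item is $\gamma$ times its number of votes. If $n'\ge C\log(2|S|)/\varepsilon^2$, Hoeffding's inequality puts all scores within $\gamma n'/20$ of their means with probability $0.99$. Every item with at least $n'/5$ votes then beats every item with none. If everyone abstains, the winner is uniform by symmetry.

For $r\le5$, each user votes for its own record. The two highest scores identify both records using $O(d/\varepsilon^2)$ users, which is within the claimed bound.

For $r\ge6$, divide the layers into blocks of length $r-5$, and split the users into two halves. With probability $0.98$, each record is held by at least a fifth of each half. In the first round, each user in the first half votes for the block containing its layer. If this poll is accurate, then the winning block, extended by one layer on each side, contains $\ell$ and $\ell+1$.

The analyst chooses the symbols outside this window uniformly. For each layer $j$ in the window, in order, it polls the second half and sets $\pi_j$ to the winner. A user with record $(j,f')$ votes for $f'(\pi_{<j})$, and everyone else abstains. This takes at most $r-2$ rounds in total. Only three polls need to be accurate, so the failure probability is at most $0.05$.

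Whatever its record, a user votes at most once. The likelihood of its messages relative to uniform signs therefore lies in $[1-\gamma,1+\gamma]$. Since $(1+\gamma)/(1-\gamma)=e^\varepsilon$, the protocol is $\varepsilon$-private. ∎

## 4. Models of Interaction

The models studied in earlier work all fit the definition in Section 2. We list them with what is known about their rounds.

**Non-interactive:** $r=1$ (Kasiviswanathan et al., 2011). All questions are fixed before any answer is seen.

**Sequentially interactive:** each user speaks once (Duchi et al., 2013), so we may take $r\le n$. The round hierarchy of Joseph et al. (2020) is proved in this model.

**$c$-compositional:** the privacy parameters of each user's messages sum to at most $c\varepsilon$. Joseph et al. (2019) simulate such a protocol sequentially with $O(cn)$ users and privacy $3\varepsilon$.

**Fully interactive:** no restriction. An $r$-round protocol is $O(r)$-compositional, so sequential lower bounds do imply lower bounds on rounds. This route cannot give a bound superpolynomial in $d$ for two-record distributions, because $O(d/\varepsilon^2)$ users can reveal both records in one round. We therefore analyze fully interactive protocols directly.

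## 5. Round-Complexity Analysis

In this section, we first show that Proposition 3.1 is optimal for every $r$ and extend it to testing. We then bound the number of rounds that any task can require.

### 5.1 Necessary Rounds for Search

**Theorem 5.1.** *For all $r\ge1$ and $0<\varepsilon\le1$, the $r$-round sample complexity of the Hidden-Step Problem is*
$$\Theta\!\left(\frac{\log d+\log_+(R/r)}{\varepsilon^2}\right),\qquad R=2^{\Theta(d)}.$$

*Proof.* The upper bound is Proposition 3.1. For the lower bound, draw $\ell,f,g$ independently and uniformly. By averaging, some fixed assignment of users to the two records has success probability at least $2/3$. In Lemma A.1, we show that any success probability of at least $1/(100K)$ forces $n\varepsilon^2=\Omega(\log K+\log_+(R/r))$. ∎

The lemma compares what the analyst knows about $f$ with what it is still able to output. At any moment, the prefixes that have noticeable probability of being output under $P_\circ$ form a tree with few leaves, and hence few branching layers. Unless there are nearly $R$ rounds, layer $\ell+1$ is unlikely ever to be one of them. When the analyst learns that some prefix satisfies the first record, it can therefore extend that prefix in essentially one way, and this extension is unlikely to satisfy the second record.

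### 5.2 Necessary Rounds for Testing

The Hidden-Step Problem has a long output. We next show that the same trade-off occurs with a one-bit output. Following Ganor et al. (2016) and Rao & Sinha (2018), we add two functions that are correlated only on $G$.

In the *Hidden-Step Test*, the data distribution is uniform on four records: $(\ell,f)$, $(\ell+1,g)$, and two functions $\phi,\psi\colon\Sigma^{R+1}\to\Sigma$, each tagged with its role. The analyst must decide whether $\phi$ and $\psi$ agree on all of $G$ or on at most a tenth of $G$.

**Theorem 5.2.** *For all $r\ge6$ and $0<\varepsilon\le1$, the $r$-round sample complexity of the Hidden-Step Test is*
$$\Theta\!\left(\frac{\log\log R+\log_+(R/r)}{\varepsilon^2}\right).$$

*Proof (sketch; full proof in Appendix A.2).* For the upper bound, we find a random path in $G$ and poll both functions on it. For the lower bound, a successful tester must gain information about $\phi$ or $\psi$ on $G$, even when these functions are independent. The chain rule distributes its information, at most $n\varepsilon^2$ on average, among the paths. The transcript must then identify a path that lies in $G$ with probability $\Omega(1/(n\varepsilon^2))$, and Lemma A.1 applies. ∎

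### 5.3 Sufficient Rounds for Every Task

We now consider an arbitrary protocol. The following guarantee holds for every dataset, so it applies to every statistical task.

**Theorem 5.3.** *Let $0<\beta<1$. For every $\varepsilon$-private protocol with $n$ users, there is an $\varepsilon$-private protocol with the same users and*
$$O\big(|\mathcal X|^{12}(n/\beta)^{22}\big)$$
*rounds whose output is within total variation $\beta$ of the original output on every dataset.*

*Proof (sketch; full proof in Appendix A.3).* The likelihood vectors $\rho_i(h,\cdot)$ form a martingale in which one user's vector moves at a time. For a fixed decision problem, let $W$ be the optimal value when each move carries a small charge. Then $W$ is nearly concave in each user's vector. After smoothing $W$ and subtracting a small quadratic term, we obtain a function that is exactly concave in each vector. This function bounds the value of every protocol, however long. The charge thus has little effect on the optimum, and the minimax theorem gives one short protocol for all decision problems. ∎

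**Corollary 5.4.** *For $d$-bit records and $n\le2^{O(d)}$ users, $2^{O(d)}$ rounds suffice to simulate any $\varepsilon$-private protocol within total variation $1/10$, with the same $n$ and $\varepsilon$. Conversely, there is a constant $c>0$ such that, for all large $d$, some task on $d$-bit records is solvable with $O(\log d/\varepsilon^2)$ users, yet every $\varepsilon$-private protocol solving it with at most $cd/\varepsilon^2$ users has $2^{\Omega(d)}$ rounds.*

*Proof.* Apply Theorem 5.3 with $\beta=1/10$, and Theorem 5.1 with $r=\lfloor\sqrt R\rfloor$, padding the records to length $d$. ∎

### 5.4 Discussion

We now compare these results with the closest earlier work.

**Separation with short records.** Joseph et al. (2020) separated full from sequential interaction by a bound that is tiny relative to the record length. For $\varepsilon\ge1/d$, Theorem 5.1 with $r\le n$ gives $\Theta(\log d/\varepsilon^2)$ users against $\Theta(d/\varepsilon^2)$. The second quantity is the largest possible for two-record distributions, since that many users can reveal the whole input.

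**A hierarchy within full interaction.** Our lower bounds allow each user to speak exponentially many times. They show that increasing the number of rounds from $\sqrt R$ to $R$ can reduce the sample complexity exponentially, for arbitrarily large $R$.

**Round reduction without loss.** The closest analogue of Theorem 5.3 is in two-party information complexity, where Braverman & Schneider (2016) proved a bound on rounds that is exponential in the size of the input set. Our bound for local privacy is polynomial in $|\mathcal X|$. Separately concave functions were used to describe unbounded interaction by Ma & Ishwar (2013). Our smoothing step follows the method that Krylov (1999) used for piecewise constant controls.

## 6. Conclusion

In this work, we showed that the number of rounds needed for optimal sample complexity under local privacy is exponential in the record length in the worst case. We also determined the full trade-off between users and rounds for a search problem and a testing problem.

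Several questions remain. Our bounds on rounds are both powers of $|\mathcal X|$, but the exponents differ. The testing problem has long records, and we do not know whether $2^{\Omega(d)}$ rounds can be necessary when the output is a single bit. Theorem 5.3 is an existence result and does not construct the shorter protocol efficiently. Finally, we have treated only pure privacy with $\varepsilon\le1$.

## A. Additional Proofs

### A.1 Proof of Lemma A.1

**Lemma A.1.** *Let $\ell,f,g$ be independent and uniform. Suppose a fixed set $A$ of users holds $(\ell,f)$, a disjoint fixed set $B$ holds $(\ell+1,g)$, and any other users hold fixed records. Let $\sigma$ be the probability that an $\varepsilon$-private $r$-round protocol outputs a path in $G$. Then*
$$\sigma\le2p\,\Gamma\qquad\text{and}\qquad\sigma\le\frac9{K^2}+\frac\Gamma p\Big(\frac rR\Big)^{1/4}.\tag{5}$$
*Consequently, $\sigma\ge1/(100K)$ implies $n\varepsilon^2=\Omega(\log K+\log_+(R/r))$.*

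*Proof.* Under $P_\circ$, the output is independent of $(\ell,f,g)$, so it lies in $G$ with probability at most $4p^2$ by (4). The first bound follows from (3).

For the second bound, let $\theta=p^{1/4}\le K^{-3}$ and $m=p^{-1/2}$. We may assume $r\le R$ and $\Gamma\le R/(2m)$, since otherwise the bound exceeds $1$.

Split each round into two steps. The odd step reveals the coins and the messages of all users outside $B$. The even step reveals the messages of $B$. Let $h_j$ be the history after step $j$. By (1), $f$ and $g$ are independent given $(\ell,h_j)$. Given $\ell$, the posterior of $f$ changes only at odd steps, and that of $g$ only at even steps.

View the prefixes of paths as nodes of a tree. A node $v$ of depth $\ell$ is *true* if $v_\ell=f(v_{<\ell})$. A node $w$ of depth $\ell+1$ is *true* if $w_{\ell+1}=g(w_{\le\ell})$. For a node $u$ of either depth, define
$$q_j(u)=P(u\text{ is true}\mid\ell,h_j).$$
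We *mark* $u$ at the first step $j(u)$ with $q_j(u)\ge\theta$, if there is one. Since $q_0\le2p<\theta$, nodes of depth $\ell$ are marked only at odd steps and nodes of depth $\ell+1$ only at even steps. The marks are functions of $\ell$ and the history, and we use the same functions under $P_\circ$.

*Few nodes are marked.* Fix one of the two depths. List its marked nodes in order of marking, breaking ties in a fixed order. Let $H$ contain the first $m$ of them, or all of them if there are fewer, and let $N$ count the true nodes in $H$. Under $P_\circ$, the pair $(\ell,H)$ is independent of $(f,g)$. By (4) and a union bound,
$$P_\circ(N\ge t)\le2(mp)^t=2\cdot2^{-kt/2}\le2R^{-2}.$$
Hence (3) gives $\mathbb EN\le t+\sqrt2\,m\Gamma/R\le2K$.

The event that $u$ enters $H$ at step $j$ is determined by $(\ell,h_j)$. Therefore,
$$\mathbb E\sum_{u\in H}q_{j(u)}(u)=\mathbb EN\le2K.\tag{6}$$
Each summand is at least $\theta$, so $P(|H|=m)\le2K/(\theta m)=2K\theta$. Write $H_A$ and $H_B$ for the lists at depths $\ell$ and $\ell+1$. Except with probability $4K\theta$, they contain every marked node.

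Let $v$ and $w$ be the output's prefixes of lengths $\ell$ and $\ell+1$. Success means that both are true. They cannot be marked at the same step, so three cases remain.

*Case 1: neither is ever marked.* Given $\ell$ and the final transcript, both are true with probability at most $\theta^2$.

*Case 2: $w\in H_B$, and $v$ is unmarked at step $j(w)$.* Consider any node $w'$ that enters $H_B$ at a step $j$ when its parent is unmarked. Given $(\ell,h_j)$, it and its parent are both true with probability at most $\theta q_j(w')$. By (6), success in this case has probability at most $2K\theta$.

*Case 3: $v\in H_A$, and $w$ is unmarked at step $j(v)$.* Let $\zeta=\sqrt{r/R}$. Call a node $u$ of any depth *likely at step $j$* if
$$P_\circ(\text{the output extends }u\mid h_j)\ge\zeta.$$
This property depends only on $h_j$. We first exclude two events.

Let $E_1$ be the event that, at some odd step, a node of depth $\ell$ has two likely children. At each step, the likely nodes form a subtree with at most $1/\zeta$ leaves, so at most $1/\zeta$ depths contain a node with two likely children. Under $P_\circ$, $\ell$ is uniform and independent of the transcript. Thus $P_\circ(E_1)\le r/(\zeta R)$.

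Let $E_2$ be the event that, for some $v'\in H_A$, the output extends a child of $v'$ that is not likely at step $j(v')$. Each node has $1/p$ children. Under $P_\circ$, condition on $\ell$ and the history at the step when a given position of $H_A$ is filled. The output then extends such a child with probability at most $\zeta/p$. There are $m$ positions, so $P_\circ(E_2)\le m\zeta/p$.

Together, $P_\circ(E_1\cup E_2)\le\sqrt{r/R}\,(1+p^{-3/2})\le\sqrt{r/R}\,p^{-2}$. By (3),
$$P(E_1\cup E_2)\le\frac\Gamma p\Big(\frac rR\Big)^{1/4}.$$

Outside these events, $w$ is the unique likely child of $v$ at step $j(v)$. Consider any $v'$ that enters $H_A$ at a step $j$ when it has a unique likely child and that child is unmarked. The child is determined by $(\ell,h_j)$, so both nodes are true with conditional probability at most $\theta q_j(v')$. By (6), this contributes at most $2K\theta$.

Adding all contributions and using $8K\theta+\theta^2\le9K^{-2}$ proves (5).

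Finally, suppose $\sigma\ge1/(100K)$. For large $K$, (5) gives
$$p\,\Gamma\ge\frac1{200K}\qquad\text{and}\qquad\frac\Gamma p\Big(\frac rR\Big)^{1/4}\ge\frac1{200K}.$$
The first inequality implies $\Gamma\ge K^{11}/200\ge(200K)^2$. Multiplying the two inequalities then gives $\Gamma^3\ge(R/r)^{1/4}$. The claim follows because $n\varepsilon^2=2\ln\Gamma$. ∎

### A.2 Proof of Theorem 5.2

*Upper bound.* Run the protocol of Proposition 3.1, with the holders of $\phi$ and $\psi$ abstaining. Use the two remaining rounds to poll the second half of the users for $\phi(\pi)$ and $\psi(\pi)$, and accept if the winners agree. Each user still votes at most once.

With probability at least $0.93$, each record is held by a fifth of each half and all five informative polls are accurate. If the informative polls were always correct, $\pi$ would be uniform on $G$. The error probability is therefore at most $0.07+0.1$.

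*Lower bound.* Draw $z=(\ell,f,g)$ uniformly. Under $P_0$, let $\phi$ and $\psi$ be independent uniform functions. Under $P_1$, let them share uniform values on $G$ and be independent and uniform elsewhere.

By Markov's inequality, $P_0$ violates the promise of agreement on at most a tenth of $G$ with probability at most $10p$. A successful tester therefore produces transcript laws at total variation distance at least $1/3-10p\ge0.3$. By convexity, this remains true for some fixed assignment of users to the four records. Fix such an assignment.

By (1), the probability of a transcript has the form $A_h(z)B_h(\phi)C_h(\psi)$. Under $P_0$, the variables $z,\phi,\psi$ are thus independent given $h$. For fixed $(z,h)$, let $c_1$ and $c_2$ be the posterior densities of $\phi|_G$ and $\psi|_G$ under $P_0$, relative to the uniform law on $\Sigma^G$. With expectations and norms taken under that uniform law,
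$$\frac{P_1(h\mid z)}{P_0(h\mid z)}=\mathbb E[c_1c_2]\ge2\,\mathbb E\sqrt{c_1c_2}-1=1-\|\sqrt{c_1}-\sqrt{c_2}\|_2^2.$$
The triangle inequality and the standard bound $\|\sqrt c-1\|_2^2\le\mathrm{KL}(c\,\|\,1)$ give
$$1-\frac{P_1(h\mid z)}{P_0(h\mid z)}\le2\,\mathrm{KL}(c_1\|1)+2\,\mathrm{KL}(c_2\|1).\tag{7}$$

Order the paths arbitrarily. With entropies computed under $P_0(\cdot\mid h)$, define
$$w_h(\pi)=2\ln|\Sigma|-\mathrm H\big(\phi(\pi)\mid(\phi(\pi'))_{\pi'<\pi}\big)-\mathrm H\big(\psi(\pi)\mid(\psi(\pi'))_{\pi'<\pi}\big).$$
These weights are nonnegative and do not depend on $z$. By the chain rule, and because conditioning reduces entropy, the right side of (7) is at most $2\sum_{\pi\in G}w_h(\pi)$.

The total weight $I(h)=\sum_\pi w_h(\pi)$ is the divergence of the posterior of $(\phi,\psi)$ from its prior. Its mean is the mutual information between $(\phi,\psi)$ and $h$. Hence, by Jensen's inequality and (2),
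$$\mathbb E_0I(h)\le\max_{\mathbf x}\mathrm{KL}(P_{\mathbf x}\|P_\circ)\le n\varepsilon^2.$$
In particular, $I(h)\le10n\varepsilon^2$ with probability at least $0.9$.

Let $\sigma=\mathbb E_0\max_\pi P_0(\pi\in G\mid h)$. Then
$$0.3\le\mathbb E_0\Big(1-\frac{P_1(h\mid z)}{P_0(h\mid z)}\Big)_+\le0.1+20n\varepsilon^2\sigma.$$
If $n\varepsilon^2\ge K$, the claimed bound already holds. Otherwise $\sigma\ge1/(100K)$. The protocol that outputs the maximizing path succeeds with probability $\sigma$ on average over $(\phi,\psi)$, and so with at least this probability for some fixed pair. Lemma A.1 completes the proof, since $\log K=\Theta(\log\log R)$. ∎

### A.3 Proof of Theorem 5.3

If $n\varepsilon\le\beta$, every $P_{\mathbf x}$ is within total variation $\beta$ of $P_\circ$, which the analyst can sample alone. We therefore assume $\varepsilon>\beta/n$. Let $N=|\mathcal X|$ and $\beta'=\beta/5$. For a small absolute constant $c_0$, define
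$$\delta=\frac{\beta'}n,\qquad\eta=\frac{\delta\varepsilon}{100},\qquad a=\frac{c_0\beta'\eta^3}{nN^4},\qquad\kappa=a^3.$$

**Protocols as martingales.** Consider the convex cone
$$\mathcal C=\{v\in(0,\infty)^{\mathcal X}:\max v\le e^\varepsilon\min v\}.$$
A *state* is a tuple $s=(s_1,\dots,s_n)\in\mathcal C^n$. A *move* draws a label $y$ from a finite distribution $(\lambda_y)$ and replaces one vector $s_i$ by $v^y\in\mathcal C$, where $\sum_y\lambda_yv^y=s_i$. A *strategy* is an adaptive sequence of moves of bounded length, with states $S_0,\dots,S_T$.

A strategy starting from the all-ones state $\mathbf1$ defines a protocol with one round per move: user $i$ sends $y$ with probability $\lambda_yv^y(x_i)/s_i(x_i)$. The probability of a history on $\mathbf x$ is its probability under the strategy times $\prod_is_i(x_i)$, where $s$ is the state reached. This protocol is therefore $\varepsilon$-private.

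Conversely, reveal the coins and messages of the original protocol one at a time. By (1), the vectors $\rho_i(h,\cdot)$ under $P_\circ$ form a strategy $(S^*_j)$ starting from $\mathbf1$. All its entries lie in $[1/e,e]$.

**Charging for rounds.** Fix a prior $\mu$ on $\mathcal X^n$ and a utility $U(\mathbf x,o)\in[0,1]$ on the original protocol's outputs. Define
$$Z(s)=\sum_{\mathbf x}\mu(\mathbf x)\prod_is_i(x_i),\qquad V(s)=\max_o\sum_{\mathbf x}\mu(\mathbf x)U(\mathbf x,o)\prod_is_i(x_i).$$
With its best output rule, a strategy from $\mathbf1$ has expected utility $\mathbb EV(S_T)$. Its expected number of rounds under $\mu$ is $\mathbb E\sum_{j<T}Z(S_j)$. The original protocol has utility at most $V^*:=\mathbb EV(S_T^*)\le1$.

Define
$$W(s)=\sup\ \mathbb E\Big[V(S_T)-\kappa\sum_{j<T}Z(S_j)\Big],$$
where the supremum is over strategies starting from $s$. This function is Borel, being a countable supremum, over tree shapes, of semialgebraic functions. Since $Z$ is linear in each $s_i$, it is a martingale under every strategy. Hence $0\le V\le W\le Z$.

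Making one move $s\to s'$ and continuing nearly optimally shows that
$$\mathbb EW(s')\le W(s)+\kappa Z(s).\tag{8}$$
This also holds when $s_i'$ is any bounded random vector in $\mathcal C$ with mean $s_i$, because the mean of $(s_i',W(s'))$ is a finite convex combination of its values.

**Smoothing.** Define the convex set
$$\mathcal C'=\{(1-\delta)v+\delta\mathbf1:v\in\mathcal C\cap[1/e,e]^{\mathcal X}\}.$$
Every $v\in\mathcal C'$ satisfies $e^\varepsilon\min v-\max v\ge\delta\varepsilon$, and so $\max v/\min v\le e^\varepsilon(1-\delta\varepsilon/e^2)$. Multiplying its entries by any factors in $[(1-\eta)^2,(1+\eta)^2]$ therefore leaves it in $\mathcal C$.

Fix a smooth even probability density $\chi_0$ supported on $[-1,1]$. Let $\xi$ have $nN$ independent entries with density $\chi(y)=\eta^{-1}\chi_0((y-1)/\eta)$. With $\odot$ denoting entrywise multiplication, define
$$\overline W(s)=\mathbb EW(s\odot\xi).$$
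The entries of $\xi$ have mean $1$, so $\mathbb EZ(s\odot\xi)=Z(s)$. Since $V$ is convex in each $s_i$, Jensen's inequality gives the first bound below. The second follows by applying (8) once for each user:
$$\overline W\ge V\ \text{ on }(\mathcal C')^n,\qquad\overline W(\mathbf1)\le W(\mathbf1)+n\kappa.\tag{9}$$

**Bounding the curvature.** Fix $s\in(\mathcal C')^n$, a user $i$, and a vector $u\in[-1,1]^{\mathcal X}$. For $|\tau|\le\eta$, let $F(\tau)$ be the value of $\overline W$ when $s_i$ is replaced by $s_i\odot(\mathbf1+\tau u)$. A change of variables gives
$$F(\tau)=\int\widetilde W(y)\prod_{x\in\mathcal X}\frac1{1+\tau u(x)}\,\chi\!\left(\frac{y(x)}{1+\tau u(x)}\right)dy.$$
Here $y$ ranges over $[(1-\eta)^2,(1+\eta)^2]^{\mathcal X}$, and $\widetilde W(y)$ is the value of $W$ with $i$th vector $s_i\odot y$, averaged over the other users' noise. It satisfies $0\le\widetilde W\le2Z(s)$.

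Each factor in the product is a probability density. For $j\le3$, its $j$th derivative in $\tau$ has $L^1$ norm $O(\eta^{-j})$. By the product rule,
$$|F'''(\tau)|\le O\big((N/\eta)^3\big)Z(s).$$
For each value of $\xi$, the symmetric choice $\tau=\pm a$ is a move. Averaging (8) over $\xi$ gives
$$F(a)+F(-a)-2F(0)\le2\kappa Z(s).$$
Taylor's theorem and $\kappa=a^3$ now yield
$$F''(0)\le\Lambda Z(s),\qquad\Lambda=O\big(a(N/\eta)^3\big).$$

Let $Z_i(s)$ denote $Z(s)$ with $s_i$ replaced by $\mathbf1$. The entries of $s_i$ lie in $[1/e,e]$, so $Z(s)\le eZ_i(s)$. It follows that the second derivative of $\overline W$ along any direction $v$ in the $i$th vector is at most $e^3\Lambda Z_i(s)\|v\|_2^2$. Define
$$\Phi(s)=\overline W(s)-e^3\Lambda\sum_{j=1}^nZ_j(s)\|s_j-\mathbf1\|_2^2.$$
The terms with $j\ne i$ are linear in $s_i$, and the term with $j=i$ cancels any positive curvature of $\overline W$. Thus $\Phi$ is concave in each $s_i$ on $(\mathcal C')^n$.

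**Comparing values.** The process $\widetilde S_j=(1-\delta)S_j^*+\delta\mathbf1$ is a strategy that starts from $\mathbf1$ and stays in $(\mathcal C')^n$. Applying Jensen's inequality to each move gives $\mathbb E\Phi(\widetilde S_T)\le\Phi(\mathbf1)=\overline W(\mathbf1)$.

We also have $\mathbb EZ_j(\widetilde S_T)=1$ and $\|s_j-\mathbf1\|_2^2\le3N$ on $\mathcal C'$. Since $V$ is monotone and homogeneous in each vector, $V(\widetilde S_T)\ge(1-\delta)^nV(S_T^*)$. Combining these facts with (9),
$$(1-\delta)^nV^*\le W(\mathbf1)+n\kappa+3e^3\Lambda nN.$$
For small enough $c_0$, the last two terms sum to at most $\beta'$. Therefore $W(\mathbf1)\ge V^*-2\beta'$.

The empty strategy has nonnegative value, so some strategy from $\mathbf1$ has charged value at least $\max(0,V^*-3\beta')$. Its utility is at most $1$, so its expected number of rounds is at most $1/\kappa$. Stop it after
$$M=\lceil1/(\kappa\beta')\rceil=O\big(N^{12}(n/\beta)^{22}\big)$$
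rounds. By Markov's inequality, this loses at most $\beta'$ in utility. We have shown that, for every $(\mu,U)$, some $\varepsilon$-private $M$-round protocol has utility at least that of the original protocol minus $4\beta'$.

**Removing the prior.** Let $Q^*(o\mid\mathbf x)$ be the output law of the original protocol. The output laws $Q$ of $\varepsilon$-private $M$-round protocols form a bounded convex set, because the analyst can mix protocols with a public coin. The arrays $\omega(\mathbf x,o)=\mu(\mathbf x)U(\mathbf x,o)$ form the compact convex set
$$\Big\{\omega\ge0:\sum_{\mathbf x}\max_o\omega(\mathbf x,o)\le1\Big\}.$$
Moreover,
$$\max_{\mathbf x}\mathrm{TV}\big(Q^*(\cdot\mid\mathbf x),Q(\cdot\mid\mathbf x)\big)=\max_\omega\,\langle\omega,Q^*-Q\rangle.$$
By the minimax theorem,
$$\inf_Q\max_\omega\,\langle\omega,Q^*-Q\rangle=\max_\omega\inf_Q\,\langle\omega,Q^*-Q\rangle\le4\beta'<\beta.$$
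Hence some $\varepsilon$-private $M$-round protocol is within total variation $\beta$ of the original on every dataset. ∎
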